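\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ad}{A_{\mathrm d}}
\newcommand{\Ac}{A_{\mathrm c}}

\title{The exact overshoot exponent of finite-step terminal inequalities in distributed MPC of linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Converse finite-step small-gain theorems provide an arbitrarily small contraction factor $\gamma$ once the horizon $M$ is long enough. We determine what it costs to impose this contraction on predictions that neighboring controllers exchange $k$ times per sample. The network is linear and stabilizable, its subsystems are controllable, and communication is strongly connected. A two-variable rank test defines a number $\Lambda_k$. If $\gamma^{1/M}\to\beta\in(0,1]$, the smallest peak gain from disturbance to plant state, among all schemes of this form with bounded predictions, grows with $M$ at the exact exponential rate $\max\{1,\Lambda_k/\beta\}$. Hence vanishing contraction factors are compatible with bounded overshoot if and only if $\Lambda_k<1$. For single-input, output-coupled subsystems with common zeros, $\Lambda_k$ is explicit. In that class, non-cooperative MPC with a suitable local quadratic cost and a terminal equality is input-to-state stable whenever any scheme of this form can maintain that equality with bounded predictions. Finally, we exhibit an open-loop stable network on which the converse contraction factors force an overshoot growing at rate $\sqrt5$, for every fixed number of exchanges.
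\end{abstract}

\section{Introduction}

Many distributed model predictive control (DMPC) schemes for dynamically coupled networks use the same routine. Each controller treats the latest predictions of its neighbors as given, computes its own prediction from its measured state, and announces the result. The routine needs only local models, but the announced trajectories are generally inconsistent with each other.

Noroozi and Sharifi \cite{NS} combine this routine with finite-step Lyapunov theory. Each local prediction must satisfy an $M$-step small-gain inequality at the end of the horizon. Their motivation is a converse result: for an exponentially stable network, local norms satisfy such inequalities with gains that tend to zero as $M$ grows \cite{GGLW,GLW}. The idea was used for centralized MPC in \cite{NGGW}. The distributed guarantees in \cite{NS} are conditional. They require feasibility tests to succeed at every step and, for convergence, the prediction mismatch to vanish.

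This paper asks whether the converse mechanism survives the exchange of predictions. \emph{When can the contraction factor be made small by increasing $M$ without degrading the response of the plant, and how large is the degradation otherwise?} We answer this for linear networks, allowing arbitrary local costs and any fixed number of exchanges per sample.

Earlier analyses mostly give sufficient conditions, based on weak coupling and consistency constraints \cite{Dunbar}, tubes around reference trajectories \cite{FS}, or contracts \cite{Lucia}. For dynamically decoupled agents with shared constraints, sufficiently many rounds of a dual method recover robust stability \cite{Belg}. In the negative direction, communication-based MPC can be unstable for particular costs \cite{Venkat}, and a given unconstrained design can be tested through its closed-loop matrix \cite{Vacc}. None of these results bounds the cost of a terminal contraction over all designs.

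Our tools come from other areas. The exchange is a Jacobi waveform relaxation \cite{MN} on a moving window, and thus a two-dimensional system in the sense of \cite{FM}. Stabilizability of such systems is decided by a rank test on the bidisk \cite{Bisiacco}; see \cite{GB} for more general support cones. Here the moving window leads to a different region, and the boundary of the window is the plant. The resulting obstruction is reminiscent of decentralized fixed modes \cite{WD} and of the trade-off between settling time and undershoot caused by unstable zeros \cite{Middleton}. We also use the classical idea of signaling in decentralized control \cite{KHY,AM}.

We obtain three results for networks with controllable subsystems.
\begin{enumerate}
\item A linear functional of the prediction revisions can be influenced only through the terminal predicted states. Consequently, every scheme with bounded predictions and contraction factor $\gamma$ has a peak gain of at least $c\Lambda_k^M/\gamma$ from disturbance to \emph{plant} state (Theorem~\ref{thm:lower}).
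\item For stabilizable networks with strongly connected communication, and every $\mu>\Lambda_k$, a distributed scheme achieves the gain $C(1+\mu^M/\gamma)$ (Theorem~\ref{thm:upper}). This gives the exact exponent and a necessary and sufficient distributed form of the converse theorem (Corollary~\ref{cor:exact}).
\item For single-input, output-coupled subsystems with common zeros, one explicit inequality decides whether a terminal equality can be maintained. When it holds, an unconstrained version of the local problem of \cite{NS}, with suitable weights and small gains, is stable for every horizon that is at least two and at least the subsystem order. No online test is needed (Theorem~\ref{thm:ocp}).
\end{enumerate}

Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:dmpc} describes the class of schemes. Section~\ref{sec:main} proves the two bounds. Section~\ref{sec:zeros} treats common zeros, Section~\ref{sec:case} gives an example, and Section~\ref{sec:con} lists what remains open.

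\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Vectors $x=(x_1,\dots,x_\ell)\in\R^n$ are partitioned by subsystems. We fix local norms $|\cdot|_i$, independent of the horizon, and set $\|x\|:=\max_i|x_i|_i$. Inputs are normed in the same way. For a signal $d$, let $\|d\|_\infty:=\sup_t\|d(t)\|$. For a finite sequence $s=(s_0,s_1,\dots)$ and $\mu>0$, let
\[
 \|s\|_\mu:=\max_l\mu^{-l}\|s_l\|.
\]
The spectral radius is denoted by $\rho$. We use the conventions $0^0=1$ and $1/0=\infty$.

\subsection{System description}
Consider
\begin{equation}\label{eq:plant}
 x(t+1)=Ax(t)+Bu(t)+d(t),
\end{equation}
where $A=[A_{ij}]$, $B=\operatorname{blkdiag}(B_i)$, and $d$ is a disturbance. Write $\Ad:=\operatorname{blkdiag}(A_{ii})$ and $\Ac:=A-\Ad$. The following assumption holds throughout.

\begin{assumption}\label{ass:loc}
Every pair $(A_{ii},B_i)$ is controllable.
\end{assumption}

\subsection{Finite-step small-gain condition}
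For quadratic functions $W_i$ and linear gains, the terminal inequalities of \cite{NS} read $W_i(y_i)\le\max_ja_{ij}W_j(x_j)$, where $y$ is the state predicted $M$ steps after $x$. The cyclic small-gain condition gives $p_i>0$ and $\gamma<1$ with $a_{ij}p_j\le\gamma^2p_i$ \cite[Section~V]{NS}. With $|x_i|_i=(W_i(x_i)/p_i)^{1/2}$, the inequalities imply $\|y\|\le\gamma\|x\|$, and they are equivalent to it when $a_{ij}=\gamma^2p_i/p_j$. We work with this normalized form.

For exact predictions, a small $\gamma$ costs nothing. If $A+BK$ is Schur, then $u=Kx$ achieves $\gamma=\|(A+BK)^M\|\to0$, with a disturbance response that does not depend on $M$.

\section{Distributed MPC with exchanged predictions}\label{sec:dmpc}

\subsection{Distributed communication requirements}
Fix a horizon $M\ge2$ and a number $k\ge1$ of rounds per sample. Round $\sigma=0,1,\dots$ takes place at time $t=t(\sigma):=\lfloor\sigma/k\rfloor$. At its start, controller $i$ sends the packet
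\[
 \bigl(x_i(t),\,y_i^{\sigma-1}(t+1),\dots,y_i^{\sigma-1}(t+M-1)\bigr).
\]
The controllers then choose planned inputs $v^\sigma=(v^\sigma(t),\dots,v^\sigma(t+M-1))$ in parallel. Indexed by absolute time, their predictions $y^\sigma=(y^\sigma(t),\dots,y^\sigma(t+M))$ satisfy $y^\sigma(t)=x(t)$ and
\begin{equation}\label{eq:plan}
\begin{aligned}
 y^\sigma(t+1)&=Ax(t)+Bv^\sigma(t),\\
 y^\sigma(\tau+1)&=\Ad y^\sigma(\tau)+\Ac y^{\sigma-1}(\tau)+Bv^\sigma(\tau),\qquad t<\tau<t+M.
\end{aligned}
\end{equation}
The first input of the last round is applied, so that
\begin{equation}\label{eq:apply}
 x(t+1)=y^{kt+k-1}(t+1)+d(t).
\end{equation}
The terminal inequality is
\begin{equation}\label{eq:term}
 \|y^\sigma(t+M)\|\le\gamma\|x(t)\|.
\end{equation}
For $k=1$, this is the architecture of \cite{NS}. We denote by $\xi(t)$ the stacked packets of round $kt$, a sequence of $M$ vectors. The network starts \emph{from rest} if $\xi(0)=0$.

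\begin{definition}
A \emph{policy} is a deterministic rule that selects $v^\sigma$ from the history of the entire network. It is \emph{$(M,\gamma)$-admissible} if, from rest and for every $d$ with $\|d\|_\infty\le1$, inequality \eqref{eq:term} holds in every round and the predictions remain bounded. Its \emph{peak gain} is the supremum of $\|x\|_\infty$ over these executions. The infimum of the peak gains of admissible policies is denoted by $G_k(M,\gamma)$, and is $\infty$ if there is no such policy.

A policy is \emph{distributed} if each controller uses only its own state, its memory, the packets it receives, and two scalars that every subsystem broadcasts once per sample.
\end{definition}

One of the two scalars is $|x_i(t)|_i$, which is needed to evaluate \eqref{eq:term}. Every choice of local costs, constraints and tightening radii defines a policy for as long as it stays feasible. In particular, suppose that a scheme satisfies \eqref{eq:term} and keeps its states and predictions in a ball of radius $R$, from rest and for all $\|d\|_\infty\le\delta$. By scaling,
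\begin{equation}\label{eq:margin}
 \delta\le R/G_k(M,\gamma).
\end{equation}
Schemes that replace the neighbors' latest predictions in \eqref{eq:plan} by separate reference trajectories are outside this class.

\subsection{Exchange modes}
\begin{definition}
A pair $(w,\eta)\in\Cx^2$ is an \emph{exchange mode} if
\begin{equation}\label{eq:mode}
 \operatorname{rank}\,[\,I-w\Ad-\eta\Ac,\ B\,]<n
 \qquad\text{and}\qquad |\eta|^k\le|w|^{k-1}.
\end{equation}
Let $\Lambda_k\in[0,\infty]$ be the maximum of $1/|w|$ over all exchange modes, and $\Lambda_k:=0$ if there is none.
\end{definition}

The maximum exists because the modes with $|w|$ at most a given number form a compact set. The case $w=0$ can occur only for $k=1$. For $w\ne0$, condition \eqref{eq:mode} says that $z=1/w$ is an uncontrollable eigenvalue of $(\Ad+\kappa\Ac,B)$, where $\kappa=\eta/w$ satisfies $|\kappa|^k\le|z|$. The isolated subsystems correspond to $\kappa=0$ and the plant to $\kappa=1$. The exchange is also sensitive to the other complex coupling strengths.

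\section{Feasibility and Stability Limits}\label{sec:main}

\subsection{A lower bound for all policies}
Fix an exchange mode and $p\in\Cx^n\setminus\{0\}$ with
\begin{equation}\label{eq:p}
 p^\top(I-w\Ad)=\eta\,p^\top\Ac,\qquad p^\top B=0.
\end{equation}
Put $\zeta:=\eta^k/w^{k-1}$, so that $|\zeta|\le1$. Extend all predictions and planned inputs by zero beyond their horizons. For $\tau>t=t(\sigma)$, define the revision $r^\sigma(\tau):=y^\sigma(\tau)-y^{\sigma-1}(\tau)$, and set
\[
 \phi_\sigma:=\sum_{l\ge1}w^{l-1}p^\top\Ac r^\sigma(t+l),\qquad
 \Phi_t:=\phi_{kt+k-1},\qquad
 E_t:=\max_{t(\sigma)=t}\|y^\sigma(t+M)\|.
\]

\begin{lemma}[Revision identity]\label{lem:rev}
There is $c_0>0$, independent of $M$ and of the policy, such that for all $t\ge1$,
\begin{equation}\label{eq:rev}
 \zeta\Phi_t=\Phi_{t-1}+p^\top Ad(t-1)+e_t,\qquad
 |e_t|\le c_0|w|^{M-1}(E_{t-1}+E_t).
\end{equation}
\end{lemma}

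\begin{proof}
Write $\equiv$ for equality modulo the range of $B$. Let $g_\sigma:=\Ad y^\sigma(t+M)+\Ac y^{\sigma-1}(t+M)$. The second term vanishes when $\sigma=kt$, so in all cases $\|g_\sigma\|\le(\|\Ad\|+\|\Ac\|)E_t$. The extended predictions satisfy, for every $\tau>t$,
\begin{equation}\label{eq:ext}
 y^\sigma(\tau+1)\equiv\Ad y^\sigma(\tau)+\Ac y^{\sigma-1}(\tau)-\mathbf 1_{\{\tau=t+M\}}g_\sigma .
\end{equation}

First let $kt<\sigma<kt+k$. Then $r^\sigma(t+1)\equiv0$. Subtracting \eqref{eq:ext} for rounds $\sigma$ and $\sigma-1$ gives an equation for each $r^\sigma(t+l)$ with $l\ge2$. Multiply the equation for $r^\sigma(t+l)$ by $w^{l-1}p^\top$ and sum over $l\ge1$. By \eqref{eq:p}, the terms containing $r^\sigma$ add up to $\eta\phi_\sigma$. Hence
\begin{equation}\label{eq:later}
 \eta\phi_\sigma=w\phi_{\sigma-1}-w^Mp^\top(g_\sigma-g_{\sigma-1}).
\end{equation}

Now let $\sigma=kt$, so that round $\sigma-1$ belongs to time $t-1$. By \eqref{eq:plan}, \eqref{eq:apply} and $M\ge2$,
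\[
 r^\sigma(t+1)\equiv Ax(t)-\Ad y^{\sigma-1}(t)-\Ac y^{\sigma-2}(t)=Ad(t-1)+\Ac r^{\sigma-1}(t).
\]
The same summation gives
\begin{equation}\label{eq:first}
 \eta\phi_\sigma=\phi_{\sigma-1}+p^\top Ad(t-1)-w^Mp^\top g_\sigma+w^{M-1}p^\top g_{\sigma-1}.
\end{equation}
For $k=1$ this is \eqref{eq:rev}. For $k\ge2$ we have $w\ne0$. Dividing \eqref{eq:later} by $w$ and applying it $k-1$ times yields $(\eta/w)^{k-1}\Phi_t=\phi_{kt}+O(|w|^{M-1}E_t)$. Multiply by $\eta$ and insert \eqref{eq:first}.
\end{proof}

The planned inputs do not appear in \eqref{eq:rev}. The mode can therefore be controlled only through the terminal states, and \eqref{eq:term} allows these to be large only when the plant state is large.

\begin{theorem}[Unavoidable overshoot]\label{thm:lower}
Let Assumption~\ref{ass:loc} hold and let $M\ge2$. If $0<\Lambda_k<\infty$, there is $c>0$, independent of $M$ and of $\gamma>0$, such that
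\begin{equation}\label{eq:lower}
 G_k(M,\gamma)\ge c\,\Lambda_k^M/\gamma .
\end{equation}
If a mode attaining $\Lambda_k$ has $|\zeta|<1$, a single disturbance impulse at $t=0$ suffices for this bound. If $\Lambda_k=\infty$, or if $\gamma=0<\Lambda_k$, no policy is $(M,\gamma)$-admissible.
\end{theorem}

\begin{proof}
Take a mode with $1/|w|=\Lambda_k$. If $p^\top A=0$, then \eqref{eq:p} gives $p^\top=(w-\eta)p^\top\Ad$ and $p^\top B=0$, contrary to Assumption~\ref{ass:loc}. Hence there is a real $d_0$ with $\|d_0\|=1$ and $a:=p^\top Ad_0\neq0$.

Consider an admissible policy. In each execution $\Phi_t$ is bounded, and \eqref{eq:rev} telescopes to
\begin{equation}\label{eq:tele}
 \zeta^T\Phi_T-\Phi_0=\sum_{t=0}^{T-1}\zeta^t\bigl(p^\top Ad(t)+e_{t+1}\bigr).
\end{equation}
Let $\bar e$ be the supremum of $|e_t|$ over the executions specified next.

If $|\zeta|<1$, take $d(0)=\pm d_0$ and $d(t)=0$ afterwards. By causality, $\Phi_0$ is the same for both signs. Letting $T\to\infty$ gives $|\Phi_0\pm a|\le\bar e/(1-|\zeta|)$, so $\bar e\ge(1-|\zeta|)|a|$.

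If $\zeta=e^{\mathrm i\theta}$, take $d(t)=\operatorname{sign}(\cos t\theta)\,d_0$. The disturbance terms in \eqref{eq:tele} then have a sum of modulus at least $|a|\sum_{t<T}\cos^2t\theta$. Dividing by $T$ and letting $T\to\infty$ gives $\bar e\ge|a|/2$.

In both cases $\bar e$ is bounded below by a positive constant that depends only on the mode and on $a$. If $w=0$ or $\gamma=0$, this contradicts $e_t=0$. Otherwise \eqref{eq:term} and \eqref{eq:rev} give $\bar e\le2c_0|w|^{M-1}\gamma\sup\|x\|_\infty$, with the supremum over the same executions. This proves \eqref{eq:lower}.
\end{proof}

\begin{remark}[Perturbed and nonlinear dynamics]\label{rem:pert}
Like fixed modes, exchange modes reflect structure and may disappear under an unstructured perturbation. The bound deteriorates continuously. Let $1<\Lambda_k<\infty$, keep \eqref{eq:apply}, and add to \eqref{eq:plan} terms of norm at most $\epsilon$ times the largest norm of the arguments. Let $G'$ bound all states, predictions and planned inputs. Since $|w|<1$, these terms change $e_t$ by $O(\epsilon G')$, uniformly in $M$. The same proof gives $G'\ge c/(\gamma\Lambda_k^{-M}+\epsilon)$. This covers perturbed matrices and, after scaling, smooth nonlinear networks near an equilibrium.
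\end{remark}

\subsection{A distributed policy with the same exponent}
\begin{assumption}\label{ass:net}
The pair $(A,B)$ is stabilizable. Packets travel along a strongly connected digraph that contains the edge $j\to i$ whenever $i\ne j$ and $A_{ij}\ne0$.
\end{assumption}

In this subsection, Assumptions~\ref{ass:loc} and~\ref{ass:net} hold and $\mu>\Lambda_k$ is fixed. Constants may depend on the network, $k$ and $\mu$, but not on $M$ or $\gamma$. We first steer the packets to zero in open loop, then implement this as distributed feedback, and finally enforce \eqref{eq:term}. From now on $\kappa$ and $w$ also denote indeterminates, which delay the round and the time index by one, respectively. Put $\Pi:=I-w\Ad-\kappa w\Ac$.

\begin{lemma}[Weighted B\'ezout identity]\label{lem:bez}
Let $S:=\{(s,j)\in\Z^2:0\le s\le kj\}$, and let $\mathcal A$ consist of the series $\sum_Sa_{sj}\kappa^sw^j$ with $\sum_S\mu^{s/k-j}|a_{sj}|<\infty$. There are matrices $P,Q$ over $\mathcal A$, with real coefficients, such that $\Pi P-BQ=I$.
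\end{lemma}

\begin{proof}
With complex coefficients and the stated norm, $\mathcal A$ is a commutative unital Banach algebra. Every proper ideal of such an algebra lies in the kernel of a character, and characters have norm one \cite[Chapter~11]{Rudin}.

For a character $\chi$, put $w_0:=\chi(w)$ and $\eta_0:=\chi(\kappa w)$. The elements $w$ and $\kappa^kw$ have norms $1/\mu$ and $1$, and $(\kappa w)^k=w^{k-1}\cdot\kappa^kw$. Thus $|w_0|\le1/\mu$ and $|\eta_0|^k\le|w_0|^{k-1}$. Since $\mu>\Lambda_k$, the matrix $\chi([\Pi,-B])$ has rank $n$.

The $n\times n$ minors of $[\Pi,-B]$ therefore generate the unit ideal. By Cramer's rule, each minor times $I$ is a right multiple of $[\Pi,-B]$. Hence this matrix has a right inverse. Take the real parts of its coefficients.
\end{proof}

\begin{lemma}[Horizon-independent open-loop decay]\label{lem:open}
There is a sequence $\varepsilon_t\to0$, independent of $M$, with the following property. For $d=0$ there are planned inputs, linear in $\xi(0)$, such that
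\[
 \|y^\sigma\|_\mu+\|v^\sigma\|_\mu\le\varepsilon_{t(\sigma)}\|\xi(0)\|_\mu,\qquad\sigma\ge0.
\]
\end{lemma}

\begin{proof}
Choose $K$ with $A+BK$ Schur and set $v^\sigma(t)=Kx(t)$ in every round. Then $y^\sigma(t+1)=x(t+1)$, which decays exponentially.

The remaining entries are indexed by $\Omega:=\{(\sigma,\tau):\sigma\ge0,\ \tau\ge t(\sigma)+2\}$. Collect the known terms of \eqref{eq:plan} in the array
\[
 \psi^\sigma(\tau):=\mathbf 1_{\{\tau=t+2\}}\bigl(\Ad+\mathbf 1_{\{\sigma\ne kt\}}\Ac\bigr)x(t+1)
 +\mathbf 1_{\{\sigma=0,\ 2\le\tau\le M\}}\Ac y^{-1}(\tau-1),
\]
defined for $\sigma\ge0$ with $t=t(\sigma)$, and zero for $\sigma<0$. It is supported in $\Omega$. If $(s,j)\in S$, then $t(\sigma+s)\le t(\sigma)+j$, so $\Omega+S\subseteq\Omega$. The convolutions $Y:=P*\psi$ and $V:=Q*\psi$ are thus supported in $\Omega$, and Lemma~\ref{lem:bez} gives
\[
 Y^\sigma(\tau)=\Ad Y^\sigma(\tau-1)+\Ac Y^{\sigma-1}(\tau-1)+BV^\sigma(\tau)+\psi^\sigma(\tau).
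\]
This is \eqref{eq:plan} with $y^\sigma(\tau)=Y^\sigma(\tau)$ and $v^\sigma(\tau-1)=V^\sigma(\tau)$ for $t+2\le\tau\le t+M$.

For an array $Y$, put $[Y]_\sigma:=\sup_\tau\mu^{\sigma/k-\tau}\|Y^\sigma(\tau)\|$. There are $C$ and $\vartheta<1$, independent of $M$, with $[\psi]_\sigma\le C\vartheta^\sigma\|\xi(0)\|_\mu$. Moreover,
\[
 [Y]_\sigma+[V]_\sigma\le\sum_{s=0}^\sigma\pi_s[\psi]_{\sigma-s},\qquad
 \pi_s:=\sum_j\mu^{s/k-j}\bigl(\|P_{sj}\|+\|Q_{sj}\|\bigr).
\]
The sequence $\pi_s$ is summable, so its convolution with $\vartheta^\sigma$ tends to zero. The claim follows because $0\le\sigma/k-t(\sigma)<1$.
\end{proof}

Choose $K_i$ such that $A_{ii}+B_iK_i$ is nilpotent, and write
\[
 v_i^\sigma(\tau)=K_iy_i^\sigma(\tau)+\tilde v_i^\sigma(\tau)+h_i^\sigma(\tau).
\]
The sequences $h^\sigma$ are arbitrary for now. Let $\bar h(t):=\max_{t(\sigma)=t}\|h^\sigma\|_\mu$.

\begin{lemma}[Distributed linear feedback]\label{lem:lin}
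There is a distributed linear periodic rule for $\tilde v^\sigma$ with the following properties. Let $N(t)$ be the largest $\|\cdot\|_\mu$-norm of $\xi(t)$ and of the sequences stored by the controllers at the start of sample $t$. Then $N(0)=\|\xi(0)\|_\mu$ and, for constants $C$ and $\vartheta\in(0,1)$,
\begin{align}
 \|y^\sigma\|_\mu+\|v^\sigma\|_\mu&\le C\Bigl(N(t)+\max_{kt\le\sigma'\le\sigma}\|h^{\sigma'}\|_\mu\Bigr),\qquad t=t(\sigma),\label{eq:l1}\\
 N(t+1)&\le C\bigl(N(t)+\bar h(t)+\|d(t)\|\bigr),\label{eq:l2}\\
 N(t)&\le C\vartheta^tN(0)+C\sum_{s<t}\vartheta^{t-s}\bigl(\bar h(s)+\|d(s)\|\bigr).\label{eq:l3}
\end{align}
\end{lemma}

\begin{proof}
By nilpotency, one round is a banded linear map from the packets and $\tilde v^\sigma+h^\sigma$ to $(y^\sigma,v^\sigma)$. Its weighted norm is bounded independently of $M$. We describe the rule for $d=h=0$ and use the same linear formulas in general.

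Choose $q_i\ne0$ with $q_i^\top(A_{ii}+B_iK_i)=0$. Controllability gives $q_i^\top B_i\ne0$. The number $q_i^\top y_i^\sigma(\tau+1)$ equals $q_i^\top B_i\tilde v_i^\sigma(\tau)$ plus a term known from the received packets. In the last round of a sample, controller $i$ can therefore assign the $M$ numbers $q_i^\top y_i^\sigma(t+1+l)$, $0\le l<M$. Its out-neighbors read them from the next packet. In this way one scalar sequence of length $M$ crosses each edge per sample.

Divide time into epochs of $T_0+T_1$ samples, where $T_0:=n(\ell-1)$, and erase all memory at the start $t_0$ of each epoch. During the first $T_0$ samples, flood the $n$ coordinate sequences of $\xi(t_0)$ through the graph, one after another, with $\tilde v_i^\sigma=0$ whenever controller $i$ is not transmitting. Each controller then knows $\xi(t_0)$ and computes $\xi(t_0+T_0)$ by simulation. During the next $T_1$ samples, it uses the values of $\tilde v_i^\sigma$ that produce the solution of Lemma~\ref{lem:open} from $\xi(t_0+T_0)$. Thus
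\[
 \|\xi(t_0+T_0+T_1)\|_\mu\le C'\varepsilon_{T_1-1}\|\xi(t_0)\|_\mu,
\]
with $C'$ independent of $M$ and $T_1$. Fix $T_1$ so that $C'\varepsilon_{T_1-1}\le1/2$.

The packets and stored sequences form a linear periodic system with inputs $d$ and $h$. Its period and the bounds on the weighted norms of its one-round maps are independent of $M$. This gives \eqref{eq:l1} and \eqref{eq:l2}. Its unforced map over one epoch has norm at most $1/2$, so variation of constants gives \eqref{eq:l3}.
\end{proof}

For $h=0$, the terminal states are now of order $\mu^MN(t)$. Inequality \eqref{eq:term} compares them with $\|x(t)\|$, which may be much smaller. The next lemma moves the plant state without affecting any terminal state.

\begin{lemma}[Self-cancelling pulse]\label{lem:pulse}
Let $M>n$ and $t_0\ge0$. There is a solution $(\hat x,\hat y,\hat v)$ of \eqref{eq:plan}--\eqref{eq:apply} with $d=0$ that vanishes before the last round of sample $t_0$ and has $\|\hat x(t_0+1)\|=1$. Its entries are bounded independently of $M$ and vanish at all absolute times $\tau>t_0+n$. In particular, all its terminal states are zero.
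\end{lemma}

\begin{proof}
Choose $\nu$ with $\|B\nu\|=1$, and put $Y:=\operatorname{adj}(\Pi)B\nu$ and $V:=\det(\Pi)\nu$, so that $\Pi Y=BV$. The coefficients $Y_{sj}$ of $\kappa^sw^j$ vanish unless $0\le s\le j\le n-1$, and the $V_{sj}$ vanish unless $0\le s\le j\le n$. With $\sigma_0:=kt_0+k-1$, define for all $\sigma,j\in\Z$
\[
 \hat y^\sigma(t_0+1+j):=\sum_{s\le\sigma-\sigma_0}Y_{sj},\qquad
 \hat v^\sigma(t_0+j):=\sum_{s\le\sigma-\sigma_0}V_{sj}.
\]
The second equation of \eqref{eq:plan} then holds for all $\sigma$ and $\tau$. If $t=t_0+1+j$ and $\sigma\ge kt-1$, then $\sigma-\sigma_0\ge kj$, so the first sum contains all its nonzero terms. Hence $\hat x(t):=\hat y^\sigma(t)$ does not depend on $\sigma\ge kt-1$. This gives the first equation of \eqref{eq:plan} and \eqref{eq:apply}. Finally, $\hat x(t_0+1)=Y_{00}=B\nu$.
\end{proof}

\begin{theorem}[Recursive feasibility and stability]\label{thm:upper}
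Let Assumptions~\ref{ass:loc} and~\ref{ass:net} hold and let $\mu>\Lambda_k$. There are $C$ and $\vartheta\in(0,1)$ such that, for all $M>n$ and $\gamma\in(0,1]$, a distributed policy has the following properties. For all initial packets and bounded disturbances, \eqref{eq:term} holds in every round. The state, the predictions and the planned inputs at time $t$ have entries of norm at most
\begin{equation}\label{eq:upper}
 C\bigl(1+\mu^M/\gamma\bigr)\bigl(\vartheta^t\|\xi(0)\|_\mu+\|d\|_\infty\bigr).
\end{equation}
In particular, $G_k(M,\gamma)\le C(1+\mu^M/\gamma)$.
\end{theorem}

\begin{proof}
The closed loop is a sum of pulses, known to all controllers, and a remainder. Each controller subtracts the pulses from its data and applies the rule of Lemma~\ref{lem:lin} to the remainder, to which $N(t)$ now refers. The second broadcast scalar is the largest weighted norm of a controller's own remainder packet and stored sequences. Thus every controller knows $N(t)$. By Lemma~\ref{lem:pulse}, the terminal states of the closed loop are those of the remainder.

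\emph{Corrections.} Controller $i$ uses $h_i^\sigma=0$ unless this would give $|y_i^\sigma(t+M)|_i>\gamma\|x(t)\|$. In that case it uses the last $\dim x_i$ entries of $h_i^\sigma$ to steer its terminal state to zero, which is possible by Assumption~\ref{ass:loc}. Hence \eqref{eq:term} always holds.

The weighted norm of a correction is at most a constant times that of the uncorrected remainder prediction. Induction over the $k$ rounds, using \eqref{eq:l1} and \eqref{eq:l2}, gives a constant $C_1$ with the following property. At time $t$, all corrections and all remainder predictions and inputs, before and after correction, have weighted norm at most $C_1N(t)$, and
\begin{equation}\label{eq:N}
 N(t+1)\le C_1\bigl(N(t)+\|d(t)\|\bigr).
\end{equation}

\emph{Pulses.} Put $H:=2C_1+2C_1^2\mu^M/\gamma$. In the last round of each sample $t$, launch the pulse of Lemma~\ref{lem:pulse} with amplitude $\pm HN(t)$. By the triangle inequality, one sign makes the total pulse state at time $t+1$ have norm at least $HN(t)$. All controllers select such a sign by a common rule.

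Let $t\ge1$. If $\|d(t-1)\|\le N(t-1)$, then $N(t)\le2C_1N(t-1)$ by \eqref{eq:N}. The remainder state has norm at most $N(t)$, so
\[
 \gamma\|x(t)\|\ge\gamma(H-2C_1)N(t-1)\ge C_1\mu^MN(t).
\]
No correction is then made at time $t$. If instead $\|d(t-1)\|>N(t-1)$, then $N(t)\le2C_1\|d(t-1)\|$. In both cases $\bar h(t)\le2C_1^2\|d(t-1)\|$. Also $\bar h(0)\le C_1N(0)$.

By \eqref{eq:l3}, $N(t)\le C_2(\vartheta^tN(0)+\|d\|_\infty)$ for a constant $C_2$. The entries of the remainder are at most $C_1\max\{1,\mu^M\}N(t)$. Only pulses launched at times $t-n,\dots,t$ are present at time $t$. Adding these contributions proves \eqref{eq:upper}.
\end{proof}

This policy is designed from the full network model and deliberately excites the plant. Its purpose is to show that the exponent in Theorem~\ref{thm:lower} cannot be improved.

\subsection{The exact exponent}
\begin{corollary}[Distributed converse finite-step theorem]\label{cor:exact}
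Let Assumptions~\ref{ass:loc} and~\ref{ass:net} hold.
\begin{enumerate}
\item[(i)] If $\gamma_M\in(0,1]$ and $\gamma_M^{1/M}\to\beta>0$, then
\[
 \lim_{M\to\infty}G_k(M,\gamma_M)^{1/M}=\max\{1,\Lambda_k/\beta\}.
\]
\item[(ii)] There are $\gamma_M\to0$ with $\limsup_MG_k(M,\gamma_M)<\infty$ if and only if $\Lambda_k<1$.
\end{enumerate}
Both statements remain true if only distributed policies are allowed.
\end{corollary}

\begin{proof}
Comparing two opposite unit disturbances at $t=0$ shows that $G_k\ge1$. For (i), combine this with Theorem~\ref{thm:lower} and, if $\Lambda_k<\infty$, let $\mu\downarrow\Lambda_k$ in Theorem~\ref{thm:upper}. In (ii), necessity follows from Theorem~\ref{thm:lower}. For sufficiency, take $\gamma_M=\mu^M$ with $\Lambda_k<\mu<1$.
\end{proof}

\section{Linear networks with common zeros}\label{sec:zeros}

We now give a class in which ordinary local optimization reaches the limit for a terminal equality. Let $x_i\in\R^m$, let $z_i$ be its first component, and let $J(x_{i,1},\dots,x_{i,m}):=(x_{i,2},\dots,x_{i,m},0)$. Consider single-input subsystems in observer form,
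\begin{equation}\label{eq:siso}
 x_i^+=Jx_i+\alpha_iz_i+\sum_{j\ne i}f_{ij}z_j+bu_i+d_i,\qquad \alpha_i,f_{ij},b\in\R^m.
\end{equation}
Identify a vector $f\in\R^m$ with the polynomial $f(w)=\sum_sf_sw^{s-1}$, and set
\[
 D(w):=\operatorname{diag}\bigl(1-w\alpha_i(w)\bigr),\qquad F(w):=[f_{ij}(w)],\qquad L(w):=D(w)^{-1}F(w),
\]
with $f_{ii}:=0$. Thus the subsystems share the numerator $wb(w)$, while their poles and couplings may differ.

\begin{assumption}\label{ass:zeros}
The polynomial $b$ has degree $m-1$, and $D(w)$ is invertible at every root of $b$.
\end{assumption}

\begin{lemma}\label{lem:formula}
Under Assumption~\ref{ass:zeros}, the network \eqref{eq:siso} satisfies Assumption~\ref{ass:loc}, and
\[
 \Lambda_k=\max\bigl\{1/|w|:\ b(w)=0,\ |w|^{k-1}\rho(L(w))^k\ge1\bigr\},\qquad\max\varnothing:=0.
\]
\end{lemma}

\begin{proof}
Let $\pi(w):=(1,w,\dots,w^{m-1})$. A left eigenvector of $A_{ii}$ is a multiple either of $\pi(w)$ with $1-w\alpha_i(w)=0$, or of $(0,\dots,0,1)$. Neither annihilates $b$, which proves controllability.

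In \eqref{eq:p}, columns $2,\dots,m$ of block $i$ give $p_i=p_{i,1}\pi(w)$. The remaining equations are $b(w)=0$ and $(p_{1,1},\dots,p_{\ell,1})(D(w)-\eta F(w))=0$. The rank therefore drops exactly when $b(w)=0$ and $1/\eta$ is an eigenvalue of $L(w)$. Insert this into \eqref{eq:mode}.
\end{proof}

The following is the local problem of \cite{NS} without state and input constraints, and hence without tightening radii.

\begin{problem}\label{prob:ocp}
Let $W_i(x_i):=z_i^2+\epsilon\,x_i^\top x_i$. In each round, controller $i$ minimizes $\sum_{l=0}^{M-1}W_i(y_i^\sigma(t+l))$ over $v_i^\sigma$, subject to its rows of \eqref{eq:plan} and
\[
 W_i\bigl(y_i^\sigma(t+M)\bigr)\le\gamma^2\max_jW_j(x_j(t)).
\]
\end{problem}

\begin{theorem}[Exact stability condition]\label{thm:ocp}
Consider \eqref{eq:siso} under Assumption~\ref{ass:zeros}, and fix $M\ge\max\{m,2\}$. The following statements are equivalent.
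\begin{enumerate}
\item[(i)] $|w|^{k-1}\rho(L(w))^k<1$ at every root $w$ of $b$.
\item[(ii)] Some policy is $(M,0)$-admissible.
\item[(iii)] For every sufficiently small $\epsilon>0$ there are $\gamma_0>0$, $C$ and $\vartheta\in(0,1)$ such that, for all $\gamma\in[0,\gamma_0]$, Problem~\ref{prob:ocp} always has a minimizer, and every selection of minimizers gives
\[
 \|y^\sigma\|_1+\|v^\sigma\|_1\le C\bigl(\vartheta^{t(\sigma)}\|\xi(0)\|_1+\|d\|_\infty\bigr).
\]
Here $\|\cdot\|_1$ is the weighted maximum norm with $\mu=1$. The constants may depend on $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Taking $\gamma=0$ shows that (iii) implies (ii). Theorem~\ref{thm:lower} and Lemma~\ref{lem:formula} show that (ii) implies (i). Assume (i). We first treat $\epsilon=0$, $d=0$ and the terminal equality $y^\sigma(t+M)=0$.

\emph{Step 1: polynomial form.} Let $Z^\sigma$, $\bar Z^\sigma$ and $V^\sigma$ be the vectors of polynomials of degree less than $M$ whose coefficients of $w^l$ are the predicted outputs, the outputs in the packets, and the planned inputs at time $t+l$. Let $X$ be the vector of the polynomials associated with the $x_i(t)$. Since $w(Jx_i)(w)=x_i(w)-z_i$, summing the prediction equations with weights $w^l$ shows that the terminal states, viewed as polynomials and multiplied by $w^M$, equal $X-DZ^\sigma+wF\bar Z^\sigma+wbV^\sigma$. The terminal equality thus reads
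\begin{equation}\label{eq:poly}
 DZ^\sigma=X+wF\bar Z^\sigma+wbV^\sigma .
\end{equation}
Conversely, polynomials of degree less than $M$ that satisfy \eqref{eq:poly} describe a feasible prediction, because $D(0)=I$ and the equation modulo $w^M$ determines $Z^\sigma$ from $V^\sigma$.

The local problems are feasible since $M\ge m$. Their costs are $|Z_i^\sigma|^2$, where $|\cdot|$ is the Euclidean norm of the coefficients. By \eqref{eq:poly}, $Z_i^\sigma$ determines $V_i^\sigma$, so each cost is strictly convex on its feasible set. The closed loop is therefore linear, say $\xi(t+1)=\mathcal M\xi(t)$.

\emph{Step 2: revisions modulo $b$.} Put $R^\sigma:=(Z^\sigma-\bar Z^\sigma)/w$, which has degree at most $M-2$. Let $\iota=0$ if $\sigma$ is the first round of a sample, and $\iota=1$ otherwise. For $\sigma\ge1$, consider the previous prediction, shifted and extended by zero if $\iota=0$. It starts at $x(t)$, ends at zero, has output $\bar Z^\sigma$, and is driven by the neighbor outputs $\bar Z^\sigma-w^\iota R^{\sigma-1}$. Hence, for some $V'$ of degree less than $M$,
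\begin{equation}\label{eq:old}
 D\bar Z^\sigma=X+wF\bigl(\bar Z^\sigma-w^\iota R^{\sigma-1}\bigr)+wbV'.
\end{equation}
Subtracting \eqref{eq:old} from \eqref{eq:poly} gives
\begin{equation}\label{eq:modb}
 DR^\sigma\equiv w^\iota FR^{\sigma-1}\pmod b .
\end{equation}
Over one sample, the class of $R^\sigma$ in $(\Cx[w]/(b))^\ell$ is multiplied by $w^{k-1}L^k$. A number $\lambda$ is an eigenvalue of this map exactly when $\det(\lambda I-w^{k-1}L(w)^k)$ vanishes at a root of $b$. By (i), the map is Schur.

\emph{Step 3: $\mathcal M$ is Schur.} Suppose that $\xi(t)=\lambda^t\xi(0)\ne0$ is a complex solution with $|\lambda|\ge1$. The complexified linear rule minimizes the Hermitian costs. We have $R^{kt+k-1}=\lambda^tR^{k-1}$, so Step~2 shows that $b$ divides $R^\sigma$ for all $\sigma\ge k-1$.

For $\sigma\ge k$, the polynomial vector $V'-w^\iota FR^{\sigma-1}/b$ has degree less than $M$, because $\deg F\le\deg b$. By \eqref{eq:old}, $\bar Z^\sigma$ is then a feasible output in round $\sigma$. The classical shift argument \cite{KG} applies: $|Z^\sigma|\le|\bar Z^\sigma|$, with equality only if $Z^\sigma=\bar Z^\sigma$. For $t\ge1$,
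\[
 |\lambda|\,|Z^{kt-1}|=|Z^{kt+k-1}|\le\dots\le|Z^{kt}|\le|\bar Z^{kt}|\le|Z^{kt-1}|.
\]
Equality holds throughout, so $\lambda Z^{kt-1}=\bar Z^{kt}=(Z^{kt-1}-z(t-1))/w$. Comparing degrees gives $Z^{kt-1}=0$. Thus $Z^\sigma=\bar Z^\sigma=0$ for $\sigma\ge k$, and \eqref{eq:poly} becomes $X=-wbV^\sigma$. Since $\deg X<m=\deg(wb)$, we get $X=V^\sigma=0$. All predictions at time $1$ vanish, so $\xi(2)=0$. This is a contradiction.

\emph{Step 4: small $\epsilon$ and $\gamma$.} Prescribe an arbitrary terminal state in each local problem. By controllability and strict convexity, the minimizer is linear in the data and in that state, with matrices that are continuous in $\epsilon\ge0$. For zero terminal states and small $\epsilon>0$, the closed-loop matrix $\mathcal M_\epsilon$ is therefore Schur.

Fix such an $\epsilon$. Problem~\ref{prob:ocp} has a minimizer because its set of allowed terminal states is compact. Each minimizer is the minimizer for its own terminal state, whose norm is $O(\gamma\|x(t)\|)$. Hence all predictions and inputs at time $t$ are $O(\|\xi(t)\|_1)$, and
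\[
 \xi(t+1)=\mathcal M_\epsilon\xi(t)+O\bigl(\gamma\|\xi(t)\|_1\bigr)+(d(t),0,\dots,0).
\]
Choose a norm in which $\mathcal M_\epsilon$ is a strict contraction, and then choose $\gamma_0$ small. This proves (iii).
\end{proof}

\begin{remark}
Suppose that state and input constraints with the origin in their interior are added to Problem~\ref{prob:ocp}. By (iii), they are inactive for small initial packets and disturbances. Recursive feasibility and the stability estimate then hold locally.
\end{remark}

\section{Case Study: Two Stable Subsystems with a Common Zero}\label{sec:case}

Take $\ell=m=2$ in \eqref{eq:siso}, with
\[
 A_{11}=A_{22}=\begin{bmatrix}0&1\\0.8&0\end{bmatrix},\qquad
 A_{12}=-A_{21}=\begin{bmatrix}g&0\\0&0\end{bmatrix},\qquad
 B_1=B_2=\begin{bmatrix}1\\-z_0\end{bmatrix},
\]
where $0<g<\sqrt{3.2}$. The eigenvalues of $A$ are $(\pm\mathrm ig\pm\sqrt{3.2-g^2})/2$, all of modulus $\sqrt{0.8}$. Thus $u=0$ already satisfies the finite-step small-gain condition for all large $M$, with $\gamma_M:=\|A^M\|$ and $\gamma_M^{1/M}\to\sqrt{0.8}$. The only root of $b$ is $w=1/z_0$, and $\rho(L(w))=g/|1-0.8w^2|$. All three assumptions hold in the cases below.

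For $z_0=2$, Lemma~\ref{lem:formula} gives
\[
 \Lambda_k=\begin{cases}2,&2(g/1.6)^k\ge1,\\0,&\text{otherwise}.\end{cases}
\]
If $g=1.5$, then $\Lambda_k=0$ exactly when $k\ge11$. With eleven exchanges, Problem~\ref{prob:ocp} is stabilizing for every $M\ge2$, provided $\epsilon$ and $\gamma$ are small enough. With ten, every admissible policy with $\gamma\le1$ has a peak gain of at least $c\,2^M$.

If $g=1.7$, then $\Lambda_k=2$ for every $k$, and Corollary~\ref{cor:exact} gives
\[
 \lim_{M\to\infty}G_k(M,\gamma_M)^{1/M}=2/\sqrt{0.8}=\sqrt5 .
\]
Here $|\zeta|=\frac12(16/17)^k<1$, so one impulse produces this overshoot. By \eqref{eq:margin}, the disturbance level that bounded state constraints can tolerate shrinks at least at the same rate. The uncontrolled plant, in contrast, has a finite peak gain that does not involve $M$. This is consistent with \cite{NS}, whose guarantees concern disturbance-free executions on which the online tests succeed.

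Finally, let $z_0=1/2$ and $g=1.7$. The test quantity is $2^{k-1}(17/22)^k$, so $\Lambda_1=0$ and $\Lambda_k=1/2$ for all $k\ge2$. A terminal equality in every round can be maintained with one exchange per sample, but not with two or more.

\section{Conclusions}\label{sec:con}

For stabilizable linear networks with controllable subsystems and strongly connected communication, $\Lambda_k$ is the critical contraction rate of the prediction exchange. Slower terminal contraction is compatible with a horizon-independent disturbance response. Faster contraction forces an exponentially large overshoot of the plant, whatever the local costs. The rank test \eqref{eq:mode} should therefore be checked before $M$ is increased to obtain small gains.

Two questions remain open. The policy that attains the exponent in general is not derived from a natural cost, and we have shown that local optimization reaches the limit only for common zeros and near-zero gains. For nonlinear networks, we have proved only the lower bound of Remark~\ref{rem:pert}.

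\end{document}
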